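# Sharp deviation rates and a third-order lower envelope in the main Bahadur–Kiefer theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uniform samples, Kiefer's self-normalized Bahadur–Kiefer statistic tends to 1 almost surely. We show that it falls below a fixed $\lambda\in(0,1)$ with probability $\exp\{-(c_\lambda+o(1))n^{(1-\lambda^2)/5}(\log n)^{-3/5}\}$, with $c_\lambda$ explicit. We also find an asymptotic equivalent for the probability that it exceeds a fixed $\lambda>1$. The estimates extend to levels approaching 1, outside a critical window, and yield three terms of the almost sure lower envelope.

*AMS subject classifications.* 62G30, 60F10, 60F15.

*Key words and phrases.* Bahadur–Kiefer process, large deviations, Brownian bridge, strong law.

---

Consider independent random variables $U_1,U_2,\dots$, uniform on $(0,1)$. Denote by $F_n$ the empirical distribution function of the first $n$ of them, and put $Q_n(t)=\inf\{s:F_n(s)\ge t\}$ for $0<t\le1$ and $Q_n(0)=0$. With $I$ the identity on $[0,1]$, the empirical, quantile and Bahadur–Kiefer processes are
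$$\alpha_n=n^{1/2}(F_n-I),\qquad \beta_n=n^{1/2}(Q_n-I),\qquad R_n=\alpha_n+\beta_n .$$
Write $\|\cdot\|$ for the supremum norm on $[0,1]$, and set
$$S_n=\frac{n^{1/4}\|R_n\|}{\|\alpha_n\|^{1/2}} .$$
The study of $R_n$ began with Bahadur (1966), and its central result is
$$\lim_{n\to\infty}\frac{S_n}{(\log n)^{1/2}}=1\quad\text{a.s.}\tag{1}$$

Kiefer (1970) proved convergence in probability. The almost sure upper bound is due to Shorack (1982) and the lower bound to Deheuvels and Mason (1990). Einmahl (1996) gave an elementary proof of the lower bound, in which a conditional estimate of stretched exponential type bounds the probability of an auxiliary event by $2n^{-2}$. Later work includes the higher-order representations of Deheuvels (2000) and the directional theory of Ahidar-Coutrix (2026), which contains finite-sample upper bounds for $\|R_n\|$ with unspecified constants. These results do not identify the probability of a deviation from the limit in (1).

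In this note we determine the rates of such deviations, with their constants, on both sides.

**THEOREM 1.** *Let $u_n>0$, and suppose that*
$$\frac{u_n}{(\log n)^{1/2}}\to\lambda\in(0,\infty).\tag{2}$$
*Put $\Gamma_n=n^{1/2}u_n^{-3}e^{-u_n^2/2}$.*

(a) *Suppose that $\Gamma_n\to\infty$, so that $\lambda\le1$, and let $\rho=5\lambda^2/(4+\lambda^2)$. Then*
$$-\log P(S_n\le u_n)\sim K_n:=5\left(\frac{16\pi\,\Gamma_n^2}{\rho^2}\right)^{1/5}.\tag{3}$$
*Moreover, for every $\varepsilon>0$,*
$$P\left(\Big|K_n\|\alpha_n\|^2-\frac{5\pi^2}{8\rho^2}\Big|>\varepsilon\ \Big|\ S_n\le u_n\right)\to0 .\tag{4}$$

(b) *If $\Gamma_n\to0$, then*
$$P(S_n>u_n)\sim16(\log2)\,\Gamma_n.\tag{5}$$

In particular, for fixed $0<\lambda<1$,
$$-\log P\big(S_n\le\lambda(\log n)^{1/2}\big)\sim\frac{(2000\pi)^{1/5}(4+\lambda^2)^{2/5}}{\lambda^2}\,\frac{n^{(1-\lambda^2)/5}}{(\log n)^{3/5}} .\tag{6}$$
By summation, (6) also holds for the event that $S_m\le\lambda(\log m)^{1/2}$ for some $m\ge n$. It therefore gives the logarithmic tail of the last time at which the lower bound in (1) fails by a given margin. Deviations upward are only polynomially rare: by (5) and (6), the series $\sum_nP(|S_n(\log n)^{-1/2}-1|>\varepsilon)$ converges if and only if $\varepsilon\ge\sqrt3-1$.

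Since $\Gamma_n$ may grow arbitrarily slowly in (3), we can also sharpen the almost sure lower bound. Let $\log_2$ and $\log_3$ be the twice and three times iterated logarithms.

**THEOREM 2.** *There is a constant $\kappa$, with $\log(16\pi)\le\kappa\le\log(16\pi)+5\log5$, such that*
$$\liminf_{n\to\infty}\big(S_n^2-\log n+3\log_2n+5\log_3n\big)=\kappa\quad\text{a.s.}\tag{7}$$

Thus the error $o(\log n)$ that (1) leaves in the lower envelope of $S_n^2$ is reduced to $O(1)$. We do not determine the value of $\kappa$.

The exponent in (3) can be understood informally as follows. Keeping $\|\alpha_n\|$ as small as $M$ costs an amount of order $M^{-2}$ in log-probability. Avoiding large increments near the maximum, by making the peak sharp, costs an amount of order $(\Gamma_nM)^{1/2}$. The two costs balance at $\Gamma_n^{2/5}$. In the strategy that attains (3), the path stays within about $\rho M$ of zero except for one narrow peak of height $M$.

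Conditioning on a grid, to separate the size of $\alpha_n$ from its small increments, is taken from Einmahl (1996); here the mesh has to depend on the path. Unlike that paper, and like Shorack (1982) and Deheuvels and Mason (1990), we use a strong approximation. Our test functions are of the usual WKB type for Feynman–Kac expectations.

The remaining tools are listed next. Throughout, $n$ is large, $C$ denotes constants not depending on $n$, and $\omega(f,d)=\sup_{|s-t|\le d}|f(s)-f(t)|$. In the facts, $B$ is a Brownian bridge and $W$ a Wiener process.

**FACT 1** [Komlós, Major and Tusnády (1975)]. There are positive constants $C_1,C_2,C_3$ such that, for each $n$, one can construct $\alpha_n$ and $B$ with
$$P\big(n^{1/2}\|\alpha_n-B\|>C_1\log n+z\big)\le C_2e^{-C_3z},\qquad z\ge0 .$$

**FACT 2** [Csörgő and Révész (1981), Chapter 1]. For $0<d\le T$ and $z>0$,
$$P\big(\omega(W|_{[0,T]},d)>zd^{1/2}\big)\le C(T/d)e^{-z^2/3}.$$
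Summing over dyadic $d$ shows that, for $z\ge\log n$, outside an event of probability at most $Ce^{-z}$,
$$\omega(B,d)\le C(zd)^{1/2}\quad\text{for all }d\in[1/n,1].\tag{8}$$

**FACT 3** [Kolmogorov (1933)]. For $z>0$, $P(\|B\|>z)\le2e^{-2z^2}$ and $P(\|B\|<1/z)\le Ce^{-z^2}$.

**FACT 4** [Dvoretzky, Kiefer and Wolfowitz (1956); Massart (1990)]. For $z>0$, $P(\|\alpha_n\|>z)\le2e^{-2z^2}$.

**FACT 5** [Pickands (1969)]. Let $\psi(u)=(2\pi)^{-1/2}ue^{-u^2/2}$. For each $T>0$,
$$P\Big(\sup_{0\le t\le T}|W(t+1)-W(t)|>u\Big)\sim2T\psi(u),\qquad u\to\infty .$$
By monotonicity, this is uniform for $T$ in compact subsets of $(0,\infty)$. (Pickands' theorem gives $T\psi(u)$ for each sign. The covariance is nonnegative, so by Borell's inequality both $u$ and $-u$ are crossed with probability at most $e^{-(1+o(1))u^2}$.)

**FACT 6** [Royen (2014)]. Under a centered Gaussian law on $\mathbb R^d$, closed symmetric convex sets $A_1,\dots,A_k$ satisfy $P(\bigcap A_i)\ge\prod P(A_i)$. By monotone limits, this extends to events that bound the absolute values of countably many jointly Gaussian centered variables.

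**FACT 7** [The agreement formula in dimension one; Pitman and Yor (1996, 1999)]. Let $X_1,X_2$ be independent Wiener processes started at 0, let $\tau_1,\tau_2$ be their exit times from $(-1,1)$, and put $\tau=\tau_1+\tau_2$. Define $X(t)=|X_1(t)|$ on $[0,\tau_1]$ and $X(t)=|X_2(\tau-t)|$ on $[\tau_1,\tau]$. For every measurable $\Psi\ge0$ on $C[0,1]$,
$$E\Psi(|B|)=(\pi/2)^{1/2}E\big[\tau^{-1/2}\,\Psi\big(\tau^{-1/2}X(\tau\,\cdot)\big)\big].$$
Recall also that $Ee^{-s\tau}=\cosh^{-2}\sqrt{2s}$. Hence $\tau$ has moments of all real orders, $Ee^\tau<\infty$, and $E\tau^{-1}=\int_0^\infty y\cosh^{-2}y\,dy=\log2$.

**FACT 8** (Elementary). Put $D_n=\alpha_n\circ F_n-\alpha_n$. For $z\ge\log n$, outside an event of probability at most $Ce^{-z}$,
$$\big|\,\|R_n\|-\|D_n\|\,\big|\le Czn^{-1/2}.\tag{9}$$
Indeed, $R_n\circ F_n-D_n=n^{1/2}(Q_n\circ F_n-I)$ is bounded in absolute value by $n^{1/2}$ times the largest spacing. That spacing exceeds $2z/n$ with probability at most $(n+1)e^{-2z}$. Further, $F_n$ takes all the values $i/n$, and $Q_n$ is constant on $((i-1)/n,i/n]$. So $\|R_n\|$ and $\|R_n\circ F_n\|$ differ by at most $\omega(\alpha_n,1/n)+n^{-1/2}$, to which Facts 1 and 2 apply.

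We begin the proofs with two lemmas that reduce Theorem 1 to a problem about one Brownian bridge. Assume (2), and set
$$\sigma=\min(\lambda^2,1)/20,\qquad\eta=n^{-\sigma},\qquad x=n^{1/5-2\sigma}.$$

**LEMMA 1.** *For each large $n$ one can construct $\alpha_n$, a Brownian bridge $B$, and a two-sided Wiener process $W$ independent of $B$, with the following property. Writing $M=\|B\|$, outside an event of probability at most $Ce^{-x}$,*
$$\|\alpha_n-B\|\le C\eta M,\qquad\big|\,\|R_n\|-\|W\circ F_n-W\|\,\big|\le C\eta\,n^{-1/4}M^{1/2}.\tag{10}$$

PROOF. Let $B_1$ be the bridge of Fact 1. Take a further bridge $B_2$ and a standard normal variable $\xi$, independent of each other and of $(\alpha_n,B_1)$. Let $\Pi_j$ denote linear interpolation at the multiples of $2^{-j}$, and define the almost surely finite level
$$N=\min\{j\ge0:\|\Pi_jB_1\|\ge\eta^{-1}(x2^{-j})^{1/2}\}.$$
Exchange the parts of the two bridges that are finer than this level:
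$$B=\Pi_NB_1+(B_2-\Pi_NB_2),\qquad B^*=\Pi_NB_2+(B_1-\Pi_NB_1).$$
For fixed $j$, the residuals $B_i-\Pi_jB_i$, $i=1,2$, are i.i.d. and independent of $(\Pi_jB_1,\Pi_jB_2)$, and the latter pair determines the event $\{N=j\}$. Exchanging the residuals on this event therefore preserves the joint law. Summing over $j$, we see that $B$ and $B^*$ are independent bridges. Put $W=B^*+\xi I$ on $[0,1]$, and extend $W$ to the line with independent increments.

Discarding an event of probability at most $Ce^{-x}$, we may assume that (8) holds for $B_1$ and $B_2$ with $z=x$, that (9) holds with $z=x$, and that
$$\|\alpha_n-B_1\|\le Cxn^{-1/2},\qquad\|B_1\|\ge x^{-1/2},\qquad|\xi|\le(2x)^{1/2}.$$
Then $\|B_i-\Pi_jB_i\|\le C(x2^{-j})^{1/2}$ whenever $2^j\le n$. The largest such $j$ satisfies the inequality defining $N$, because $x/\eta=o(n^{1/2})$. Also $\Pi_0B_1=0$. Thus $\delta=2^{-N}$ lies in $[1/n,1/2]$, and $\|B-B_1\|\le C(x\delta)^{1/2}$.

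The functions $B$ and $B_1$ agree on the grid of level $N$, and the inequality defining $N$ fails at level $N-1$. Consequently
$$\eta^{-1}(x\delta)^{1/2}\le M\le C\eta^{-1}(x\delta)^{1/2}.$$
In particular, $\|B-B_1\|\le C\eta M$ and $M\ge x^{-1/2}/2$. Since $x^{5/4}\le\eta^2n^{1/4}$,
$$\eta^{-1}xn^{-1/2}\le C\eta\,n^{-1/4}M^{1/2}\le C\eta M.\tag{11}$$
This gives the first part of (10), and with it $\|F_n-I\|\le2Mn^{-1/2}$.

On $[0,1]$, the function $W-B_1=\Pi_N(B_2-B_1)+\xi I$ has Lipschitz constant at most $C(x/\delta)^{1/2}\le Cx/(\eta M)$. Hence
$$\|D_n-(W\circ F_n-W)\|\le2\|\alpha_n-B_1\|+\frac{Cx}{\eta M}\|F_n-I\|\le C\eta^{-1}xn^{-1/2}.$$
The second part of (10) now follows from (9) and (11). ∎

From now on write $u=u_n$, $a=u^2/2$ and
$$\Lambda=2n^{1/2}\psi(u)/a^2=(32/\pi)^{1/2}\Gamma_n .$$
Let $v(y)=y^{-3/2}e^{a-a/y}$ for $0<y\le1$, and $v(0)=0$. For large $n$ this function is increasing, and $y^{-1}\psi(uy^{-1/2})=\psi(u)v(y)$. Define
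$$J=\frac{a^2}{M}\int_0^1v\big(|B(t)|/M\big)\,dt .$$

**LEMMA 2.** *Let $0<\theta<1$. In the construction of Lemma 1, for all large $n$ and every event $H$ determined by $B$,*
$$E\big[e^{-(1+\theta)\Lambda J};H\big]-Ce^{-x}\le P(\{S_n\le u\}\cap H)\le E\big[e^{-(1-\theta)\Lambda J};H\big]+Ce^{-x}.\tag{12}$$

PROOF. Condition on a path $B$ that satisfies $x^{-1/2}\le M\le x^{1/2}$ and (8) with $z=x$. The other paths have probability at most $Ce^{-x}$. All estimates below are uniform over the retained paths.

Put $h=Mn^{-1/2}\in[1/n,1]$ and $V(t)=h^{-1/2}W(ht)$. Conditionally, $V$ is a two-sided Wiener process. Let $g(t)=B(ht)/M$ on $[0,1/h]$, and $g=0$ elsewhere. Then
$$\max|g|=1,\qquad\omega(g,1)\le Cx^{3/4}n^{-1/4}\le\eta .$$
Since $|g|\ge1-\eta$ on an interval of length 1 and $v(1-\eta)\to1$,
$$\Lambda J=2\psi(u)\int v(|g(t)|)\,dt\ge\psi(u).\tag{13}$$
When (10) holds,
$$S_n=(1+O(\eta))\Big(\sup_{0\le t\le1/h}\big|V\big(t+\alpha_n(ht)/M\big)-V(t)\big|+O(\eta)\Big).\tag{14}$$

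Fix an integer $T>4$. Cover $[0,1/h]$ by the blocks $[iT,(i+1)T]$, $0\le i\le1/(hT)$; there are at most $n$ of them. Put $g_i=g(iT)$. Under (10), $|\alpha_n(ht)/M-g_i|\le C_T\eta$ for all $t\le1/h$ in block $i$, with a constant $C_T$.

Call block $i$ *high* if $|g_i|\ge c$, where $c>0$ is a small constant chosen below. High blocks are contained in $[0,1/h]$. With $\zeta=\eta^{1/3}$, define two events:

- $A_i$ is the event that $|V(t+y)-V(t)|\le u-\zeta$ for all $t$ in block $i$ and all $y$ with $|y-g_i|\le C_T\eta$.
- $A_i'$ is the event that, for some $t\in[iT+2,(i+1)T-2]$, we have $|V(t+y)-V(t)|>u+\zeta$ for all $y$ with $|y-g_i|\le C_T\eta$.

These events involve only $B$ and $V$. By (14), on the event (10),
$$\bigcap_iA_i\ \subset\ \{S_n\le u\}\ \subset\ \bigcap_{i\text{ high}}(A_i')^c .\tag{15}$$

By Fact 2, the probability that $V$ changes by more than $\zeta$ over some interval of length at most $C_T\eta$ within $[iT-2,(i+1)T+2]$ is smaller than every power of $n$. Outside that event we may replace $y$ by $g_i$, at the price of moving the level by $\zeta$. Since $u\zeta\to0$, scaling and Fact 5 give, uniformly over high blocks,
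$$P(A_i^c)\le(1+o(1))p_i,\qquad P(A_i')\ge(1-4/T-o(1))p_i,$$
where $p_i=2T\psi(u)v(|g_i|)$. Here we used that $p_i$ is bounded below by a power of $n$. Also $\max p_i\to0$, and $v(|g(t)|)\sim v(|g_i|)$ uniformly on high blocks, because $a\eta\to0$.

For the remaining blocks, Fact 2 gives
$$\sum P(A_i^c)\le Cn\exp\{-(u-\zeta)^2/(6c)\},$$
and their contribution to $\Lambda J$ in (13) is at most $Cn\psi(u)v(2c)$. By (2), both bounds are $o(\psi(u))$ if $c$ is small enough. In view of (13), it follows that $\sum_{i\text{ high}}p_i\sim\Lambda J$.

Fact 6 now shows that the left-hand event in (15) has conditional probability at least $e^{-(1+o(1))\Lambda J}$. The events $A_i'$ depend on increments of $V$ in different blocks, so they are independent. Hence the right-hand event has conditional probability at most $e^{-(1-4/T-o(1))\Lambda J}$. Take $T>4/\theta$ and integrate over $H$. ∎

In the notation of Fact 7, put
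$$Z_i=a^2\int_0^{\tau_i}v(|X_i(t)|)\,dt,\qquad Z=Z_1+Z_2 .$$
That fact then gives, for measurable $\Psi\ge0$,
$$E\Psi(M,J)=(\pi/2)^{1/2}E\big[\tau^{-1/2}\,\Psi(\tau^{-1/2},\tau^{-1/2}Z)\big].\tag{16}$$
We write $E_y$ for expectation when $X_1$ starts at $y$.

**PROOF OF (3) AND (4).** Let $L=\Lambda^{2/5}$. Then $L\to\infty$ and $L=n^{(1-\lambda^2)/5+o(1)}=o(x)$, so the error terms in (12) will be negligible.

Let $\gamma$ be any fixed positive multiple of $L$, and put $q(y)=\gamma^2a^2v(y)$. Since $a^{-1}\log\Lambda\to(1-\lambda^2)/\lambda^2$,
$$a^{-1}\log q(y)\to\frac{4(1-\lambda^2)}{5\lambda^2}+1-\frac1y=\frac1\rho-\frac1y,\qquad0<y\le1.\tag{17}$$
Thus $q(y)\to0$ for $y<\rho$, and $q(y)\to\infty$ for $y>\rho$. We first show that
$$E_y\exp(-\gamma^2Z_1/2)\ge e^{-2\gamma},\qquad|y|<1,\tag{18}$$
and that, for fixed $0<k<\pi/(2\rho)$ and $0<c<2$,
$$E_0\exp(k^2\tau_1/2-\gamma^2Z_1/2)\le Ce^{-c\gamma}.\tag{19}$$

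For (18), take $f(y)=\exp\int_0^{|y|}q(s)^{1/2}ds$. This function is $C^2$, and $f''(y)\ge q(|y|)f(y)$ because $q$ increases. Hence
$$f(X_1(t))\exp\Big(-\frac12\int_0^tq(|X_1(s)|)\,ds\Big),$$
stopped at $\tau_1$, is a bounded submartingale. The left side of (18) is therefore at least $1/f(1)$. The substitution $z=a(1/s-1)$ gives
$$\log f(1)=\gamma\int_0^\infty(1+z/a)^{-5/4}e^{-z/2}\,dz\le2\gamma,$$
which proves (18).

For (19), choose a small $\varepsilon>0$ and a smooth cutoff $\chi:[0,\infty)\to[0,1]$ of compact support such that
$$G(z)=(1-3\varepsilon)^{1/2}\int_z^\infty\chi(s)e^{-s/2}\,ds$$
satisfies $G(0)\ge c$. If $\rho<1$, choose $\rho'\in(\rho,1)$ with $k\rho'<\pi/2$; if $\rho=1$, put $\rho'=1$. Let $f_0$ be a fixed positive nonincreasing $C^2$ function on $[0,1]$ that equals $\cos ky$ on $[0,\rho']$. By (17) and the monotonicity of $q$, for large $n$,
$$f_0''/f_0\le-k^2+\varepsilon q\quad\text{on }[0,1].$$
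Now take $f(y)=f_0(y)e^{\gamma G(z)}$, where $z=a(1-y)$. Then
$$\frac{f''}f=\frac{f_0''}{f_0}-2a\gamma\,G'(z)\frac{f_0'}{f_0}+a^2\gamma^2\Big(G'(z)^2+\frac{G''(z)}\gamma\Big).$$
The middle term, including its sign, is nonpositive. The last term is at most $(1-\varepsilon)q(y)$ for large $n$, since $\gamma\to\infty$ and $v(1-z/a)\to e^{-z}$ uniformly on the support of $G$. So $f''\le(q-k^2)f$.

Near 0 we have $f(y)=\cos ky$, so $f(|y|)$ is $C^2$. It follows that
$$f(|X_1(t)|)\exp\Big(\frac12\int_0^t\big(k^2-q(|X_1(s)|)\big)ds\Big),$$
stopped at $\tau_1$, is a nonnegative supermartingale. The left side of (19) is thus at most $f(0)/f(1)\le e^{-c\gamma}/f_0(1)$, which proves (19).

Next fix $b>0$ and define
$$Y=\exp(-b\Lambda Z\tau^{-1/2}),\qquad\Phi_b(t)=\frac{\pi^2t}{8\rho^2}+4(2b)^{1/2}t^{-1/4},$$
with $\Phi_b(0)=\infty$. Given $t>0$, we use $\gamma=(2b)^{1/2}t^{-1/4}L$, for which $\gamma^2/2=b\Lambda(tL)^{-1/2}$. For $0\le s<t$, (19) and independence give
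$$E[Y;\,sL\le\tau\le tL]\le C\exp\big\{-L\big(k^2s/2+2c(2b)^{1/2}t^{-1/4}\big)\big\}.$$
Also $P(\tau>t_0L)\le Ce^{-t_0L}$. Take $t_0$ large, divide $[0,t_0]$ into finitely many short intervals, and let $k\uparrow\pi/(2\rho)$ and $c\uparrow2$. For every closed $\Theta\subset[0,\infty)$ we obtain
$$\limsup_{n\to\infty}L^{-1}\log E[Y;\,\tau/L\in\Theta]\le-\inf_\Theta\Phi_b .\tag{20}$$

For the reverse bound, fix $t>0$ and $0<r<\rho$, and let $A$ be the event that $|X_1|<r$ throughout $[0,tL]$. Stopping the martingale $e^{\pi^2s/(8r^2)}\cos(\pi X_1(s)/(2r))$ shows that
$$P(A)\ge\exp\{-\pi^2tL/(8r^2)\}.$$
On $A$ we have $\tau>tL$, and hence $Y\ge e^{-\gamma^2Z/2}$. The part of $\gamma^2Z_1$ accumulated by time $tL$ is then at most $tLq(r)$, which is $o(L)$ by (17). Apply the Markov property at time $tL$, and use (18) for both $X_1$ and $X_2$. This gives $EY\ge P(A)e^{-4\gamma-o(L)}$. Letting $r\uparrow\rho$ and optimizing over $t$, we get
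$$\liminf_{n\to\infty}L^{-1}\log EY\ge-\min\Phi_b .\tag{21}$$

The weight $\tau^{-1/2}$ in (16) does not affect these rates. Indeed, for $p>1$ and any random variable $0\le Y'\le1$, Hölder's inequality yields
$$C_p^{-1}(EY')^p\le E[\tau^{-1/2}Y']\le C_p(EY')^{1/p}.$$
Thus (20) holds for $E[e^{-b\Lambda J};(LM^2)^{-1}\in\Theta]$, and (21) holds for $Ee^{-b\Lambda J}$.

The function $\Phi_1$ has a unique minimizer $t_*$, and
$$\min\Phi_1=\frac{5\pi^2t_*}{8\rho^2}=5\Big(\frac{\pi^2}{2\rho^2}\Big)^{1/5}=\frac{K_n}L .$$
Taking $b=1\pm\theta$, using (12) and letting $\theta\downarrow0$ proves (3).

Finally, let $\Theta=\{t\ge0:|t-t_*|\ge\varepsilon\}$ with $\varepsilon>0$ arbitrary. Then $\inf_\Theta\Phi_{1-\theta}>\min\Phi_1$ for small $\theta$. So (12), (20) and (3) show that, conditionally on $S_n\le u$, $(LM^2)^{-1}\to t_*$ in probability. By (10), $\|\alpha_n\|/M\to1$ in the same sense. This is (4). ∎

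**PROOF OF (5).** Now $\Lambda\to0$, and (2) implies $e^{-x}=o(\Lambda)$. In view of (12) and the inequalities $y-y^2/2\le1-e^{-y}\le y$ for $y\ge0$, it suffices to prove
$$EJ^2=O(1),\qquad EJ\to4(\pi/2)^{1/2}\log2,\tag{22}$$
since then $P(S_n>u)\sim\Lambda EJ\sim16(\log2)\Gamma_n$.

The Green function of $(-1,1)$ gives
$$\mu(y):=E_yZ_1=2a^2\int_0^1\big(1-\max(|y|,s)\big)v(s)\,ds .$$
Substituting $z=a(1/s-1)$ again, we find
$$\mu(y)\le\mu(0)=2\int_0^\infty z(1+z/a)^{-3/2}e^{-z}\,dz\le2 .$$
Repeated use of the Markov property then gives $EZ_1^j\le j!\,2^j$ for all $j$. By (16), $EJ^2=(\pi/2)^{1/2}E[Z^2\tau^{-3/2}]=O(1)$.

Let $y_0=1-a^{-1/2}$. The number $\mu(y_0)$ is at least the part of the integral for $\mu(0)$ that comes from $z\le a^{1/2}$. Hence both $\mu(0)$ and $\mu(y_0)$ tend to 2.

Let $\tau'$ be the sum of the exit times of $X_1$ and $X_2$ from $(-y_0,y_0)$. Split $Z=Z'+Z''$ into the parts accumulated before and after these times. Then $EZ'=2(\mu(0)-\mu(y_0))\to0$, and so $Z'\to0$ in $L^2$ by the moment bounds. By the strong Markov property and symmetry, $Z''$ is independent of $\tau'$, and $EZ''=2\mu(y_0)\to4$.

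Moreover, $\tau'\to\tau$ almost surely and $\tau'$ has the law of $y_0^2\tau$. Hence $1/\tau'\to1/\tau$ in $L^2$. Therefore
$$E[Z/\tau]=EZ''\,E[1/\tau']+o(1)\to4\log2 .$$
By (16), this completes the proof of (22). ∎

**PROOF OF (7).** We first check that $S_n$ changes slowly with $n$. Fix $\theta>0$, and put $l=\log_2n$, $s=(\log n)^{-4-\theta}$ and $r=\lfloor sn\rfloor$. We claim that
$$P\Big(\max_{n\le m\le n+r}|S_m-S_n|>(\log n)^{-1/2-\theta/5}\Big)\le Ce^{-l^2/4}.\tag{23}$$

Let $\Sigma_j(t)=\sum_{i=n+1}^{n+j}(1\{U_i\le t\}-t)$. The sequence $\exp(\|\Sigma_j\|^2/r)$, $j\le r$, is a submartingale, and its last term has mean at most 3 by Fact 4. Doob's inequality and Facts 1, 3 and 4 show that, outside an event of probability at most $Ce^{-l^2/4}$,
$$\max_{j\le r}\|\Sigma_j\|\le lr^{1/2},\qquad1/l\le\|\alpha_n\|\le l .$$
Next apply Facts 1, 2 and 8, with $z$ a large multiple of $\log n$, to each sample size separately. Outside a further event of probability $O(1/n)$, for all $d\in[n^{-3/4},1]$ and $n\le m\le n+r$,
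$$\omega(\alpha_n,d)\le C(d\log n)^{1/2},\qquad\omega(\Sigma_{m-n},d)\le C(rd\log n)^{1/2},$$
and $|\,\|R_m\|-\|D_m\|\,|\le Cn^{-1/2}\log n$.

Assume all these bounds. The difference
$$\Delta=\alpha_m-\alpha_n=\big((n/m)^{1/2}-1\big)\alpha_n+m^{-1/2}\Sigma_{m-n}$$
satisfies $\|\Delta\|\le2ls^{1/2}$ and $\omega(\Delta,d)\le C(sd\log n)^{1/2}$. Consequently
$$\|F_m-I\|\le Cln^{-1/2},\qquad\|F_m-F_n\|\le Cl(s/n)^{1/2},\qquad\frac{\|\alpha_m\|}{\|\alpha_n\|}=1+O(l^2s^{1/2}).$$
From the identity
$$D_m-D_n=(\Delta\circ F_m-\Delta)+(\alpha_n\circ F_m-\alpha_n\circ F_n)$$
we get $n^{1/4}\|D_m-D_n\|\le Cs^{1/4}(l\log n)^{1/2}$. Also $n^{1/4}\|D_n\|\le C(l\log n)^{1/2}$. Altogether,
$$|S_m-S_n|\le Cl(\log n)^{1/2}\big(s^{1/4}+l^2s^{1/2}\big)+Cl^{1/2}n^{-1/4}\log n,$$
and (23) follows.

For real $c$, define
$$w_n=(\log n-3\log_2n-5\log_3n+c)^{1/2},\qquad p(c)=5(16\pi e^{-c})^{1/5}.$$
With $u_n=w_n$ we have $\lambda=\rho=1$ and $\Gamma_n^2\sim e^{-c}(\log_2n)^5$. So (3) becomes
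$$P(S_n\le w_n)=(\log n)^{-p(c)+o(1)}.\tag{24}$$
We use subsequences $n_k=\lfloor\exp(k^{1/p})\rfloor$ with $p>0$. The right side of (23) is summable along each of them.

Suppose first that $c<\log(16\pi)$, and choose $5<p<p(c)$. By (24), $\sum_kP(S_{n_k}\le w_{n_k})<\infty$. Since $n_{k+1}/n_k-1=O((\log n_k)^{1-p})$, the estimate (23) with $0<\theta<p-5$ covers all $m\in[n_k,n_{k+1}]$. The Borel–Cantelli lemma gives, almost surely and uniformly over such $m$,
$$S_m\ge w_{n_k}-o\big((\log n_k)^{-1/2}\big).$$
Thus $S_m^2\ge w_m^2-o(1)$, and the lower limit in (7) is at least $c$.

Suppose next that $c>\log(16\pi)+5\log5$, and choose $p(c)<p<1$. Let $S_k'$ be our statistic computed from the $n_k'=n_k-n_{k-1}$ observations $U_{n_{k-1}+1},\dots,U_{n_k}$. The $S_k'$ are independent, and $\sum_kP(S_k'\le w_{n_k'})=\infty$ by (24). Hence, almost surely, $S_k'\le w_{n_k'}$ infinitely often.

Because $p<1$, we have $n_{k-1}\le n_k'(\log n_k')^{-5}$ for large $k$. The statistic is symmetric in the observations, so (23) with $\theta=1$ applies when the first $n_{k-1}$ observations are added back. It gives $|S_{n_k}-S_k'|=o((\log n_k)^{-1/2})$ almost surely. The lower limit in (7) is therefore at most $c$.

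This lower limit is invariant under finite permutations of the $U_i$, so by the Hewitt–Savage law it is almost surely constant. Together with the two bounds, this proves (7). ∎
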